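\documentclass[leqno,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}

\title{How many points does the Gauss-Galerkin method need?\\
A sharp threshold in one-dimensional polynomial wells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N$-point Gauss-Galerkin method for a scalar diffusion with small noise $\ep$ in a polynomial potential with several wells. The potential has nondegenerate critical points and is convex beyond its outer wells. The stationary states of the method are exactly the electrostatic equilibria of Stieltjes, and its behavior changes at $N\ep=\tau_c$, a constant given by logarithmic potential theory. Above this threshold, for initial laws concentrated like the Gibbs law, the probabilities of the wells are computed with exponentially small error at all times. Below it, some such initial law freezes the method in a state where a well probability is wrong by an exponential factor. The same threshold holds for the Gauss-Galerkin filter when there are two wells of equal depth and the observations are spaced on the scale of the switching time.
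\end{abstract}

\section{Introduction}

The Gauss-Galerkin method of Dawson \cite{Daw} represents the law of a diffusion by $N$ weighted points, which move so that the first $2N$ moment equations hold. It is also known as the quadrature method of moments \cite{McG}. Campillo \cite{Cam} applied it to nonlinear filtering, and stressed that its grid follows the solution and that few points often suffice. The convergence theorems of \cite{Daw,Cam}, like the later ones for related closures \cite{ZS,Bal}, fix the model and the time horizon and let $N\to\infty$. They do not say how many points a difficult problem requires.

We answer this question for a signal that switches rarely between the wells of a potential $V$ under a noise of intensity $\ep$. Its law is close to one Dirac mass per well, so a few points per well might seem enough. In fact about $\tau_c/\ep$ points are needed in the worst case, and they suffice. Here $\tau_c$ is the least mass for which the equilibrium measure in the field $V$ covers the interval spanned by the wells. For the symmetric quartic double well, $\tau_c$ is the height of the barrier, so the critical number of points is asymptotic to the logarithm of the switching time. The positive half of the result holds for every moment closure that is realized by probability measures.

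The closest earlier work is that of Alecio \cite{Ale}. He studies the stationary states of the method as $\ep\to0$ with $N$ fixed, finds clusters of Hermite nodes near the wells, and reports spurious states. Spurious equilibria of low-order moment models are also observed in \cite{BKS}. The truncated stationary moment equations underlie the semidefinite bounds of \cite{Fan,Kun}, and it is noted in \cite{Fan} that bounds of fixed degree can lose their accuracy as the noise vanishes. None of these works locates a threshold.

Section \ref{s2} treats the Fokker-Planck equation, for polynomial potentials satisfying (H1)--(H2) below. We classify the stationary states (Theorem \ref{stat}) and establish the threshold (Theorem \ref{main}). Section \ref{s3} carries it over to filtering with widely spaced observations and two wells of equal depth. Section \ref{s4} works out the quartic case.

We write $\br{\mu,\varphi}=\int\varphi\,d\mu$, and $\PP_n$ for the polynomials of degree at most $n$. The constants $c,C>0$ may change from line to line. They do not depend on $\ep$, $N$, $t$ or the initial law. Estimates are asserted for all sufficiently small $\ep$.

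\section{The Fokker-Planck equation}\label{s2}

\subsection{The method and its stationary states}

Let $\mu_t$ be the law at time $t$ of the solution of
\begin{equation}\label{sde}
 dX_t=-V'(X_t)\,dt+\sqrt{2\ep}\,dW_t,\qquad X_0\sim\mu_0 .
\end{equation}
The generator is $\LL\varphi=\ep\varphi''-V'\varphi'$. Our hypotheses are:
\begin{description}
\item[(H1)] $V$ is a real polynomial of degree $d$, $\min V=0$, and $V''\ne0$ at each real critical point. It has $k\ge2$ local minima $a_1<\dots<a_k$, separated by local maxima $b_1<\dots<b_{k-1}$.
\item[(H2)] $V$ is convex on $(-\infty,a_1]$ and on $[a_k,\infty)$.
\end{description}
Hypothesis (H2) is automatic when $d=2k$, in particular for every quartic double well. The $j$th well is $B_j=(b_{j-1},b_j]\cap\R$, with $b_0=-\infty$ and $b_k=\infty$. By Laplace's method,
\begin{equation}\label{lap}
 Z_j:=\int_{B_j}e^{-V/\ep}dx\asymp\sqrt\ep\,e^{-V(a_j)/\ep},\qquad
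 Z_j^*:=\int_{a_j}^{a_{j+1}}e^{V/\ep}dx\asymp\sqrt\ep\,e^{V(b_j)/\ep}.
\end{equation}
Put $Z=\sum_jZ_j$. As $t\to\infty$, $\mu_t$ tends to the Gibbs law $\gamma=Z^{-1}e^{-V/\ep}dx$.

An \emph{$N$-solution} is a measurable family $(\nu_t)$ of probability measures, with moments of every order locally bounded in $t$, such that
\begin{equation}\label{mom}
 \br{\nu_t,\pi}=\br{\nu_0,\pi}+\int_0^t\br{\nu_s,\LL\pi}\,ds,\qquad \pi\in\PP_{2N-1}.
\end{equation}
It \emph{starts from} $\mu_0$ if $\nu_0$ and $\mu_0$ agree on $\PP_{2N-1}$. Each $\LL x^{2m}$ is bounded above. Hence, if $\mu_0$ has all its moments, $(\mu_t)$ is an $N$-solution for every $N$. The Gauss-Galerkin approximation is the $N$-solution starting from $\mu_0$ of the form
\[
 \mu_t^N=\sum_{i=1}^Nw_i(t)\,\delta_{x_i(t)},\qquad w_i>0,\quad x_1<\dots<x_N .
\]
Since we work with exponentially long times, we first check that it does not break down.

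\begin{lemma}\label{exist}
If $\mu_0$ has all its moments and at least $N$ support points, then $\mu_t^N$ exists for all $t\ge0$ and is unique.
\end{lemma}

\begin{proof}
The moments of orders $0,\dots,2N-1$ are smooth coordinates for $(w,x)$. They range over the open set where the $N\times N$ Hankel matrix is positive definite. So \eqref{mom} is a smooth differential equation, and it suffices to show that in finite time the solution stays in a compact part of this set.

Let $\pi\in\PP_{2N-1}$ match $\varphi=x^{2m}$ and its derivative at the current nodes. The interpolation remainder formula gives $\varphi\ge\pi$, so $\LL\pi\le\LL\varphi$ at the nodes. Therefore $\frac d{dt}\br{\mu^N_t,\varphi}=\br{\mu_t^N,\LL\pi}\le\sup\LL\varphi$, and all moments stay bounded.

For $n<N$, let $P_n$ be the monic orthogonal polynomial of degree $n$ for $\mu_t^N$, and $H_n=\br{\mu_t^N,P_n^2}$. Orthogonality and the minimality of $H_{n-1}$ give
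\[
 \dot H_n=\br{\mu_t^N,\LL(P_n^2)}\ge2\ep n^2H_{n-1}-2H_n^{1/2}\br{\mu_t^N,(\LL P_n)^2}^{1/2}.
\]
If $H_0,\dots,H_{n-1}$ stay away from $0$, then $P_n$ has bounded coefficients, so $\dot H_n>0$ whenever $H_n$ is small. Since $H_0=1$, induction keeps the Hankel determinant $\prod_{n<N}H_n$ away from $0$.
\end{proof}

\begin{theorem}\label{stat}
Let $\mu=\sum_{i=1}^Nw_i\delta_{x_i}$ be a probability measure with distinct nodes and positive weights, and let $P(x)=\prod_i(x-x_i)$. Then $\mu$ is a stationary state of the Gauss-Galerkin method if and only if $(x_1,\dots,x_N)$ is a critical point of
\begin{equation}\label{energy}
 \mathcal E(x)=\sum_iV(x_i)-2\ep\sum_{i<j}\log|x_i-x_j|
\end{equation}
and $w_i$ is proportional to $P'(x_i)^{-2}$.
\end{theorem}

\begin{proof}
Stationarity means $\br{\mu,\ep q'-V'q}=0$ for all $q\in\PP_{2N-2}$. This space is spanned by the products $l_il_j$ of the Lagrange polynomials of the nodes. We have
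\[
 l_i'(x_i)=\sum_{j\ne i}\frac1{x_i-x_j},\qquad
 l_j'(x_i)=\frac{P'(x_i)}{P'(x_j)(x_i-x_j)}\quad(j\ne i).
\]
So the equation for $q=l_i^2$ is $\partial_i\mathcal E=0$. For $i\neq j$, the equation for $q=l_il_j$ is $w_iP'(x_i)^2=w_jP'(x_j)^2$.
\end{proof}

For quadratic $V$ one recovers Stieltjes' description of the Hermite zeros \cite[\S6.7]{Sze}. The Lagrange basis was introduced into this method by Hajjafar \cite{Haj}.

\subsection{The threshold}

Theorem \ref{stat} leads to the continuous version of \eqref{energy}. For $\tau>0$, let $\sigma_\tau$ be the unique minimizer of
\[
 \int V\,d\sigma-\iint\log|x-y|\,d\sigma(x)\,d\sigma(y)
\]
among nonnegative measures of mass $\tau$ on $\R$, and let $\Sigma_\tau$ be its support. We use three known facts.
\begin{description}
\item[(P1)] \cite{DKM} The support is compact, and $\sigma_\tau$ has density $\pi^{-1}\sqrt{\max(D_\tau,0)}$, where $D_\tau$ is the polynomial
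\[
 D_\tau(x)=\int\frac{V'(x)-V'(y)}{x-y}\,d\sigma_\tau(y)-\frac{V'(x)^2}4 .
\]
\item[(P2)] \cite[Theorem I.1.3]{ST} For a suitable constant $\ell_\tau$, the function
\[
 S_\tau(z)=\ell_\tau+2\int\log|z-y|\,d\sigma_\tau(y)
\]
satisfies $S_\tau\le V$ on $\R$, with equality on $\Sigma_\tau$. It is $C^1$ on $\R$, because the density is H\"older continuous.
\item[(P3)] \cite{BR} The sets $\Sigma_\tau$ increase with $\tau$. Let $\omega_s$ be the unweighted equilibrium probability measure of $\Sigma_s$, and $G_s$ the Green function of its complement with pole at infinity. Then $\sigma_\tau=\int_0^\tau\omega_s\,ds$ and $S_\tau=2\int_0^\tau G_s\,ds$. In particular $S_\tau\ge0$, and $S_\tau$ increases with $\tau$.
\end{description}
Define
\begin{equation}\label{tauc}
 \tau_c=\inf\{\tau>0:\ [a_1,a_k]\subset\Sigma_\tau\}.
\end{equation}

We have $\tau_c>0$, since $S_\tau(b_1)\to0<V(b_1)$ as $\tau\to0$. To see that $\tau_c<\infty$, observe that $\tau^{-1}\int|y|^{d-2}d\sigma_\tau\to\infty$ as $\tau\to\infty$. Indeed, if this moment were bounded along a sequence, then $\sigma_\tau/\tau$ would be tight, while by (P1) its density would be $O(\tau^{-1/2})$ on compact sets. The integrand in (P1) is at least $c|y|^{d-2}-C$ for $x\in[a_1,a_k]$. So $D_\tau>0$ on this interval for large $\tau$.

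Initial laws are measured by
\[
 \|\mu\|=\int\frac{e^{V(x)/\ep}}{1+x^2}\,\mu(dx).
\]
For instance, $\mu\le A\gamma$ implies $\|\mu\|\le CA\ep^{-1/2}$.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H2)}. For each $\tau\ne\tau_c$ there are $\delta,\ep_0>0$ such that the following holds for $\ep<\ep_0$.

\smallskip\noindent
{\rm(i)} Let $\tau>\tau_c$ and $N\ge\tau/\ep$. If $\|\mu_0\|<\infty$, then every $N$-solution $(\nu_t)$ starting from $\mu_0$, in particular the Gauss-Galerkin approximation, satisfies
\begin{equation}\label{upper}
 \sup_{t\ge0}\ \max_j\ \frac{|\nu_t(B_j)-\mu_t(B_j)|}{\gamma(B_j)}\le e^{-\delta/\ep}\|\mu_0\| .
\end{equation}
Moreover, every stationary $N$-solution $\nu$ satisfies $|\nu(B_j)/\gamma(B_j)-1|\le e^{-\delta/\ep}$ for all $j$.

\smallskip\noindent
{\rm(ii)} Let $\tau<\tau_c$ and $1\le N\le\tau/\ep$. Then the Gauss-Galerkin method has a stationary state $\mu_*$ such that
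\begin{equation}\label{lower}
 \|\mu_*\|\le\ep^{-7},\qquad \mu_*(B_j)\le e^{-\delta/\ep}\gamma(B_j)\quad\text{for }j=1\text{ or }j=k.
\end{equation}
Hence, for $\mu_0=\mu_*$ and $\nu_t=\mu_t^N$, the left side of \eqref{upper} is at least $1-e^{-\delta/\ep}$.
\end{theorem}

\begin{remarks}
(a) If $\mu_0=\gamma(\,\cdot\,|B_j)$, then $\|\mu_0\|\le\pi/Z_j$. So (i) gives the probability of the starting well, deep or shallow, with exponentially small absolute error at all times.

(b) The error in (ii) is relative to $\gamma(B_j)$. When all wells have the same depth, it is an absolute error of order one.

(c) The bad initial law can be given a smooth density. Mollify $\mu_*$ slightly, and restore its first $2N$ moments by adjusting $(w,x)$ with the implicit function theorem. This leaves $\mu_t^N$ unchanged.

(d) The set of stationary $N$-solutions contains both $\gamma$ and $\mu_*$. Thus $\tau_c$ is also the threshold at which the truncated stationary moment equations determine all well probabilities with vanishing relative error.
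\end{remarks}

\subsection{Accuracy above the threshold}

We reduce every $N$-solution to the Kramers chain on the wells. For the diffusion itself this reduction is classical \cite{BEGK}, and it can be obtained from test functions that solve a Poisson equation \cite{ET}. Here only polynomials of degree below $2\tau/\ep$ may be used as test functions. We construct one that controls the tails (Lemma \ref{lyap}) and others that measure the flux over each barrier (Lemma \ref{comm}).

\begin{lemma}\label{supp}
Let $s>\tau_c$. Then $\Sigma_s=[\alpha,\beta]$ with $\alpha<a_1$ and $\beta>a_k$, and $0<S_s'/V'\le1$ outside $[a_1,a_k]$. The density of $\sigma_s$ is bounded below by a positive constant on a compact interval $K\subset(\alpha,\beta)$ whose interior contains $[a_1,a_k]$.
\end{lemma}

\begin{proof}
A bounded gap of $\Sigma_s$ would lie outside $[a_1,a_k]$. In the gap $S_s$ is strictly concave, so $V-S_s$ is strictly convex by (H2). It vanishes at both ends, which contradicts $V\ge S_s$. Hence $\Sigma_s=[\alpha,\beta]$.

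On $(\beta,\infty)$ the function $S_s'$ is positive and decreasing, while $V'$ is nondecreasing. Also $S_s'(\beta)=V'(\beta)$. This gives $\beta>a_k$ and the bound on $S_s'/V'$. The left side is symmetric.

Finally let $\tau_c<s_0<s$. For $s_0<u<s$, the measure $\omega_u$ is the arcsine law of an interval, with density at least $2/(\pi(\beta-\alpha))$ on $\Sigma_{s_0}$. Now apply (P3).
\end{proof}

Fix $\tau_c<\tau_1<\tau_2<\tau$. Write $\sigma$, $\Sigma=[\alpha,\beta]$, $S$ and $K$ for the objects attached to $\tau_1$, and put
\[
 \Psi(x)=(1+|x|)^de^{S(x)/\ep},\qquad u_j=\one_{B_j}/Z_j,\qquad C_j=\ep/Z_j^* .
\]
On $B_j$, the function $S$ increases strictly as one moves away from $a_j$. In particular $u_j\le C\ep^{-1/2}e^{S/\ep}$. The identity $S(x+iy)-S(x)=\int\log(1+y^2/(x-p)^2)\,d\sigma(p)$ gives, for small $y>0$,
\begin{equation}\label{gain}
 0\le S(x\pm iy)-S(x)\le Cy\quad(x\in\R),\qquad S(x\pm iy)\ge V(x)+cy\quad(x\in K).
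\end{equation}

\begin{lemma}\label{lyap}
For each $\eta>0$ there is $c>0$ such that, for small $\ep$, some polynomial $g$ of degree at most $2\tau/\ep-1$ satisfies on $\R$
\begin{equation}\label{g}
 e^{-\eta/\ep}\Psi\le g\le\frac{e^{(V+\eta)/\ep}}{1+x^2},\qquad
 \LL g\le-cg+e^{\eta/\ep}\sum_ju_j .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the exponent.} Put $\Lambda(x)=\log(2+|x|)$. The difference $S_{\tau_2}-S$ is nonnegative, and it is at least $2(\tau_2-\tau_1)\Lambda-C$. So it is at least $t\,(2(\tau_2-\tau_1)\Lambda-C)$ for every $t\in(0,1)$. Also $0\le S_{\tau_2}\le\min(V,C\Lambda)$. Take $t$ small, then $\theta<1$ close to $1$, then $c_1>0$ small. We obtain
\begin{equation}\label{sand}
 S-\eta/2+2c_1\Lambda\le\theta S_{\tau_2}\le V+\eta/2-2c_1\Lambda .
\end{equation}

\emph{Step 2: discretization.} We approximate $\theta S_{\tau_2}$ by a finite sum, independent of $\ep$,
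\[
 U(x)=c_0+\sum_im_i\log\bigl((x-p_i)^2+y_i^2\bigr),\qquad m_i,y_i>0,\quad p_i\in\Sigma_{\tau_2}.
\]
First replace $S_{\tau_2}(x)$ by $S_{\tau_2}(x+iy)$. Its derivative is the Poisson integral of $S_{\tau_2}'$. So, as $y\to0$, the function and its derivative converge uniformly on $\R$. The second derivative converges uniformly near each $b_j$, where $S_{\tau_2}=V$. Next, for fixed $y$, replace $\sigma_{\tau_2}$ by a close finitely supported measure of the same mass. This changes the function and two derivatives by a uniformly small amount.

It remains to restore the critical points $b_j$. The derivative of $\log((x-b_j\pm\zeta)^2+\zeta^2)$ is $\pm1/\zeta$ at $b_j$ and is bounded at the other $b_i$. For a fixed small $\zeta$, these $2(k-1)$ vectors of derivatives therefore span $\R^{k-1}$ with nonnegative coefficients. Adding such functions with small coefficients makes $U'(b_j)=0$ for every $j$.

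We can thus arrange $\sum m_i<\tau$, $|U-\theta S_{\tau_2}|\le c_1\Lambda$ and $U'(b_j)=0$. In addition $U'-\theta S_{\tau_2}'$ on $\R$, and $U''-\theta V''$ near the $b_j$, are as small as we wish.

Choose beforehand a neighborhood $O_j\subset B_j$ of $a_j$ on which $V\le V(a_j)+\eta/4$. For a fine enough approximation,
\begin{equation}\label{sign}
\begin{aligned}
 &U''\le-c\ \text{ and }\ U'(V'-U')\ge c(x-b_j)^2&&\text{near }b_j,\\
 &U'(V'-U')\ge c\Bigl(1+\frac{|V'|}{1+|x|}\Bigr)&&\text{elsewhere outside }\textstyle\bigcup_jO_j .
\end{aligned}
\end{equation}
The first line follows from $U'(b_j)=0$ and $0<\theta<1$. Within distance $1$ of $\Sigma_{\tau_2}$, the second follows from Lemma \ref{supp}. Farther out, $U'$ has the sign of $V'$ and $|U'|\ge c/(1+|x|)$, because all $p_i$ lie in $\Sigma_{\tau_2}$. There we also have $|U'|\le\frac{1+\theta}2|V'|$ by Lemma \ref{supp}.

\emph{Step 3: the polynomial.} Let $g=e^{c_0/\ep}\prod_i((x-p_i)^2+y_i^2)^{\lceil m_i/\ep\rceil}$. It has the required degree. Write $\log g=U/\ep+H$, where $|H|\le C\Lambda$ and $|H'|+|H''|\le C/(1+|x|)$. Then \eqref{sand} gives the two-sided bound in \eqref{g}, even with $\eta/2$ in place of $\eta$. Furthermore
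\[
 \frac{\LL g}g=-\frac{U'(V'-U')}\ep+U''+(2U'-V')H'+\ep(H'^2+H'').
\]
Near $b_j$ this is at most $-c(x-b_j)^2/\ep-c+C|x-b_j|+C\ep\le-c/2$. Elsewhere outside the $O_j$, the first term dominates by \eqref{sign}. On $O_j$,
\[
 \LL g+cg\le C\ep^{-1}e^{(V(a_j)+3\eta/4)/\ep}\le e^{\eta/\ep}u_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{comm}
There is $\delta_0>0$ such that, for small $\ep$, some polynomials $\chi_1,\dots,\chi_{k-1}$ of degree at most $2\tau_1/\ep$ satisfy on $\R$
\begin{align}
 |\LL\chi_j-C_j(u_j-u_{j+1})|&\le C_j\,e^{-\delta_0/\ep}\,\Psi,\label{chi1}\\
 |\chi_j-\one_{(b_j,\infty)}|&\le\min(Z_j,Z_{j+1})\,e^{-\delta_0/\ep}\,\Psi.\label{chi2}
\end{align}
\end{lemma}

The error in \eqref{chi1} carries the exponentially small factor $C_j$. This is what allows us to integrate it over arbitrarily long times.

\begin{proof}
\emph{Step 1: an entire model for $\chi_j'$.} Take $r>0$ such that each $I_j=[a_j-r,a_j+r]$ lies in $K$ and in the interior of $B_j$. Take $M$ with $Mr^2/4>1+\max_jV(a_j)$, and set
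\[
 \psi_j(z)=\Bigl(\frac M{\pi\ep}\Bigr)^{1/2}\int_{|s-a_j|\le r/2}e^{-M(z-s)^2/\ep}\,ds .
\]
On $\R$ we have $0\le\psi_j\le1$. Moreover $1-\psi_j\le e^{-c/\ep}$ for $|x-a_j|\le r/4$, and $\psi_j\le e^{-Mr^2/4\ep}$ off $I_j$. Hence $\tilde Z_j:=\int\psi_je^{-V/\ep}dx=Z_j(1+O(e^{-c/\ep}))$, and
\begin{equation}\label{psi}
 |\psi_j/\tilde Z_j-u_j|\le e^{(S-c)/\ep}\quad\text{on }\R .
\end{equation}
Indeed, for $|x-a_j|\le r/4$ the relative error is exponentially small. On the rest of $B_j$ we have $S\ge V(a_j)+c$. Off $B_j$ we use the choice of $M$ and $S\ge0$.

Define the entire functions
\[
 \rho_j=\psi_je^{-V/\ep}/\tilde Z_j,\qquad
 \kappa_j(z)=\int_{-\infty}^z(\rho_j-\rho_{j+1}),\qquad f_j=e^{V/\ep}\kappa_j .
\]
They satisfy
\begin{equation}\label{ode}
 \ep f_j'-V'f_j=\ep\,(\psi_j/\tilde Z_j-\psi_{j+1}/\tilde Z_{j+1}).
\end{equation}
On $\R$, $\rho_j$ is a probability density bounded by $C\ep^{-1/2}$. Off $I_j$, both its values and its integral are $O(e^{-c/\ep})$. Thus $|\kappa_j|\le1$ on $\R$, and
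\begin{equation}\label{kap}
 \kappa_j=\one_{(a_j,a_{j+1})}+O(e^{-c/\ep})\quad\text{on }\R\setminus(I_j\cup I_{j+1}).
\end{equation}
For bounded $x$ and $|v|\le1$ we have $|\psi_j(x+iv)|\le e^{Mv^2/\ep}\psi_j(x)$ and $\operatorname{Re}V(x+iv)=V(x)+O(v^2)$. Integrating vertically,
\[
 |f_j(x+iv)|\le C\ep^{-1/2}\exp\bigl((V(x)+Cv^2-c\,\one_{x\notin K})/\ep\bigr).
\]
The loss here is quadratic in $v$, while the gain in \eqref{gain} is linear. So we can fix a small $y>0$ such that
\begin{equation}\label{fsmall}
 |f_j(z)|\le e^{(S(z)-c)/\ep}
\end{equation}
at every point $z$ of the rectangle $[\alpha-y,\beta+y]\times[-y,y]$ with $|\operatorname{Im}z|=y$ or $\operatorname{Re}z\notin K$.

\emph{Step 2: interpolation.} Let $n=\lfloor2\tau_1/\ep\rfloor$. Let $t_1<\dots<t_n$ be equally spaced quantiles of $\sigma$, and $\Omega(z)=e^{\ell_{\tau_1}/\ep}\prod_i(z-t_i)$. Since $\ep\sum_i\delta_{t_i}\to2\sigma$, we have $\ep\log|\Omega|\to S$ uniformly on compact subsets of $\mathbb C\setminus\Sigma$. Also
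\begin{equation}\label{Om}
 \ep\log|\Omega(z)|\le S(x)+o(1)\quad\text{uniformly for }x\in\R,\ |z-x|\le\ep .
\end{equation}
To see this, fix $v>0$. The zeros are real, so $|\Omega(z)|\le|\Omega(\operatorname{Re}z+iv)|$ when $\ep\le v$. On the line $\R+iv$ we have $\ep\log|\Omega|\le S+o(1)$ uniformly, using $\ep n\le2\tau_1$ near infinity. Now use \eqref{gain} and the boundedness of $S'$, and let $v\to0$.

Let $q_j\in\PP_{n-1}$ interpolate $f_j$ at the $t_i$. Let $\Gamma_u$ be the boundary of $[\alpha-u,\beta+u]\times[-y,y]$. By the residue theorem,
\[
 \frac{\Omega(z)}{2\pi i}\oint_{\Gamma_u}\frac{f_j(\zeta)\,d\zeta}{\Omega(\zeta)(\zeta-z)}
 =\begin{cases}f_j(z)-q_j(z)&\text{inside }\Gamma_u,\\-q_j(z)&\text{outside }\Gamma_u.\end{cases}
\]
By \eqref{fsmall}, $|f_j/\Omega|\le e^{-c/\ep}$ on $\Gamma_y$ and on $\Gamma_{y/2}$. For real $x$ within distance $3y/4$ of $\Sigma$ we use $\Gamma_y$, and otherwise $\Gamma_{y/2}$. In the first case, if $x\notin\Sigma$, then $f_j$ itself is small near $x$ by \eqref{fsmall}. Apply \eqref{Om} and Cauchy's estimate on $|z-x|\le\ep$. This gives
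\begin{equation}\label{interp}
 |q_j-\one_\Sigma f_j|+|q_j'-\one_\Sigma f_j'|\le e^{(S-c)/\ep}\quad\text{on }\R .
\end{equation}
Off $\Sigma$ we have $u_j\le e^{(S-c)/\ep}$. Together with \eqref{psi} and \eqref{ode}, this yields
\begin{equation}\label{q}
 |q_j|\le Ce^{S/\ep},\qquad|\ep q_j'-V'q_j-\ep(u_j-u_{j+1})|\le e^{-c/\ep}\Psi\quad\text{on }\R .
\end{equation}

\emph{Step 3: normalization.} By \eqref{kap} and \eqref{interp}, the matrix with entries $(Z_i^*)^{-1}\int_{a_i}^{a_{i+1}}q_j$ differs from the identity by $O(e^{-c/\ep})$. Using its inverse, add to each $q_j$ a combination of the $q_i$ with coefficients $O(e^{-c/\ep})$, so that this matrix becomes the identity. The bounds \eqref{q} persist, since $u_i\le C\ep^{-1/2}\Psi$.

Put $\chi_j(x)=(Z_j^*)^{-1}\int_{a_1}^xq_j$. Then \eqref{q} gives \eqref{chi1}. By construction $\chi_j(a_i)=\one_{i>j}$. On $B_i$, the monotonicity of $S$ gives
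\[
 |\chi_j(x)-\chi_j(a_i)|\le C|x-a_i|\,e^{S(x)/\ep}/Z_j^* .
\]
Since $V(b_j)>\max(V(a_j),V(a_{j+1}))$, \eqref{chi2} follows from \eqref{lap}.
\end{proof}

The Kramers chain on $\{1,\dots,k\}$ has the generator
\[
 (Qz)_i=\bigl[C_{i-1}(z_{i-1}-z_i)+C_i(z_{i+1}-z_i)\bigr]/Z_i,\qquad C_0=C_k=0 .
\]
It is reversible for the weights $Z_i$. Put $\chi_0=1$ and $\chi_k=0$. For an $N$-solution with $N\ge\tau/\ep$, define
\[
 p_j(t)=\br{\nu_t,u_j},\qquad z_j(t)=\frac{\br{\nu_t,\chi_{j-1}-\chi_j}}{Z_j},\qquad
 e(t)=e^{-\delta_0/\ep}\sup_{s\le t}\br{\nu_s,\Psi}.
\]
Below, $|\cdot|$ is the maximum norm on $\R^k$.

\begin{lemma}\label{chain}
We have $|p(t)-z(t)|\le2e(t)$ and $|p(t)-e^{tQ}z(0)|\le Ce(t)$.
\end{lemma}

\begin{proof}
The first bound is \eqref{chi2}. With \eqref{chi1} and \eqref{mom}, it gives
\[
 \tfrac d{dt}\br{\nu_t,\chi_j}=C_j(z_j-z_{j+1}+r_j),\qquad |r_j(t)|\le5e(t).
\]
Let $v_j\in\R^k$ be the indicator of $\{1,\dots,j\}$. These equations read $\dot z=Qz+\sum_jr_jQv_j$, so
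\[
 z(t)-e^{tQ}z(0)=\sum_j\int_0^tr_j(t-s)\,\frac d{ds}\bigl(e^{sQ}v_j\bigr)\,ds .
\]
Each component of $e^{sQ}v_j$ takes values in $[0,1]$. Its derivative is a combination of at most $k-1$ real exponentials, so it changes sign at most $k-2$ times. The total variation of the component on $[0,\infty)$ is therefore at most $k-1$, whatever the rates are. Thus $|z(t)-e^{tQ}z(0)|\le5k^2e(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(i)}]
Take $g$ from Lemma \ref{lyap} with $\eta=\delta_0/10$, and let $M(t)=\sup_{s\le t}\br{\nu_s,g}<\infty$. By \eqref{g} and Lemma \ref{chain},
\[
 e(t)\le e^{-9\eta/\ep}M(t),\qquad |z(0)|\le C\ep^{-1/2}e^{\eta/\ep}M(0).
\]
Since $g\in\PP_{2N-1}$, we may use it in \eqref{mom}. This gives
\[
 M(t)\le M(0)+Ce^{\eta/\ep}\sup_{s\le t}|p(s)|\le M(0)+Ce^{\eta/\ep}\bigl(|z(0)|+e(t)\bigr).
\]
The last term can be absorbed on the left. Hence $M(t)\le e^{3\eta/\ep}M(0)$ for all $t$. Moreover $M(0)=\br{\mu_0,g}\le e^{\eta/\ep}\|\mu_0\|$, so $e(t)\le e^{-5\eta/\ep}\|\mu_0\|$.

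This applies both to $(\nu_t)$ and to $(\mu_t)$. They have the same $z(0)$, because the $\chi_j$ belong to $\PP_{2N-1}$. Lemma \ref{chain} gives
\[
 |\nu_t(B_j)-\mu_t(B_j)|\le CZ_je^{-5\eta/\ep}\|\mu_0\|,
\]
which implies \eqref{upper}.

For a stationary $N$-solution, $p$, $z$ and $e$ are constant, and $\sum_jZ_jz_j=1$. Letting $t\to\infty$ in Lemma \ref{chain} gives $|p_j-Z^{-1}|\le Ce$. From $\br{\nu,\LL g}=0$ we get $\br{\nu,g}\le Ce^{\eta/\ep}(Z^{-1}+e)$. Hence $e\le Ce^{-8\eta/\ep}Z^{-1}$. The claim follows, since $\nu(B_j)/\gamma(B_j)=Zp_j$.
\end{proof}

\subsection{Spurious states below the threshold}

Below the threshold, part of $[a_1,a_k]$ carries no equilibrium charge. We place a wall there and put too few nodes on one side. The nodes do not touch the wall, so they form a stationary state. The weights on the underpopulated side are then exponentially too small.

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(ii)}]
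By compactness it suffices to consider a sequence with $\ep\to0$ and $\ep N\to s\in[0,\tau_c)$, and to prove \eqref{lower}, for some $\delta>0$, along a subsequence. In this proof $\sigma=\sigma_s$, $\ell=\ell_s$ and $\Phi_0=V-S_s$, with $\sigma=0$ and $\ell=0$ if $s=0$. The function $\Phi_0$ is nonnegative. It vanishes on the support of $\sigma$ and, since $S_s\ge0$, at the global minima of $V$.

\emph{Step 1: the constrained problem.} Take $s<s'<\tau_c$ and $x_*\in(a_1,a_k)\setminus\Sigma_{s'}$. By (P3), $S_s(x_*)<S_{s'}(x_*)\le V(x_*)$. So $\Phi_0>0$ on some interval $[x_*-r,x_*+r]\subset(a_1,a_k)$. After a reflection, we may assume that a global minimum $a_*$ of $V$ lies to the right of this interval. Choose $A$ so large that $\Phi_0>0$ for $|x|\ge A$, and set
\[
 J_-=[-A,x_*-r],\qquad J_+=[x_*+r,A],\qquad t_0=\sigma(J_-).
\]
Minimize \eqref{energy} with $n$ nodes in $J_-$ and $N-n$ nodes in $J_+$. If $t_0=0$ we always take $n=0$. Let $P$ be the node polynomial of a minimizer, and put
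\[
 \Phi_\ep=V-2\ep\log|P|,\qquad m_\pm=\min_{J_\pm}\Phi_\ep .
\]
The numbers $m_\pm$ are bounded: from below because $|P|\le(2A)^N$, and from above by averaging over $J_\pm$. Moving a node $x_i\in J_\pm$ to a point where $m_\pm$ is attained cannot decrease the energy. Therefore
\begin{equation}\label{fek}
 V(x_i)-2\ep\log|P'(x_i)|\le m_\pm+2\ep\log(2A),\qquad x_i\in J_\pm .
\end{equation}

\emph{Step 2: limits.} Consider any subsequence along which $\ep n\to t$, $\ep\sum_i\delta_{x_i}\to\sigma'$ and $m_\pm\to\bar m_\pm$. Put $\Phi=V-2\int\log|\cdot-y|\,d\sigma'(y)$. Then $\Phi_\ep\to\Phi$ in $L^1(-A,A)$, so $\Phi\ge\bar m_\pm$ almost everywhere on $J_\pm$. On the other hand, truncate the logarithms in \eqref{fek}, pass to the limit, and remove the truncation. This gives
\begin{equation}\label{desc}
 \Phi(x)\le\bar m_\pm\quad\text{at every limit point }x\in J_\pm\text{ of nodes}.
\end{equation}
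In particular \eqref{desc} holds on the support of $\sigma'$, so $\sigma'$ has finite logarithmic energy. The measure $\sigma$ is absolutely continuous, and $\int\Phi_0\,d(\sigma'-\sigma)\ge0$. Hence
\begin{equation}\label{key}
\begin{aligned}
 -2\iint\log|x-y|\,d(\sigma'-\sigma)\,d(\sigma'-\sigma)
 &=\int(\Phi-\Phi_0)\,d(\sigma'-\sigma)\\
 &\le(\bar m_+-\bar m_-)(t_0-t).
\end{aligned}
\end{equation}
Both measures have mass $s$. So the left side is nonnegative, and it vanishes only if $\sigma'=\sigma$ \cite[Lemma I.1.8]{ST}.

\emph{Step 3: the constraints are inactive.} Suppose that $t=t_0$ in Step 2. Then $\sigma'=\sigma$ and $\Phi=\Phi_0+\ell$. The continuous function $\Phi_0$ has a zero in $J_+$, and also in $J_-$ if $t_0>0$. So $\bar m_\pm\le\ell$ on each side that carries nodes. By \eqref{desc}, every limit point of nodes is a zero of $\Phi_0$, and hence is not an endpoint of $J_\pm$.

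If $t_0=0$, it follows that for small $\ep$ no node is an endpoint. If $t_0>0$, there is $\zeta\in(0,t_0)$ such that, for small $\ep$, the same holds for all $n\le N$ with $|\ep n-t_0|\le\zeta$. Otherwise we could extract a sequence with $t=t_0$ and a node at an endpoint. In that case we take $n=\lceil(t_0-\zeta)/\ep\rceil$ and pass to a subsequence as in Step 2. Now $t=t_0-\zeta$, so $\sigma'\ne\sigma$, and \eqref{key} gives
\begin{equation}\label{chem}
 m_+-m_-\ge c>0 .
\end{equation}
In both cases the nodes form a critical point of $\mathcal E$. Let $\mu_*$ be the stationary state given by Theorem \ref{stat}.

\emph{Step 4: the weights.} Choose $x$ with $|x-a_*|\le\ep$ at distance at least $\ep/(N+1)$ from all nodes. Then $x\in J_+$ and $V(x)=O(\ep^2)$, so $P(x)^{-2}\ge\frac12e^{m_+/\ep}$. Apply the Cauchy-Schwarz inequality to
\[
 \frac1{P(x)}=\sum_i\frac1{P'(x_i)(x-x_i)} .
\]
Since $N\le C/\ep$, we get $\sum_iP'(x_i)^{-2}\ge c\,\ep^5e^{m_+/\ep}$. With \eqref{fek},
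\[
 w_i\le C\ep^{-5}\exp\bigl((m_\pm-m_+-V(x_i))/\ep\bigr),\qquad x_i\in J_\pm .
\]
If $J_-$ contains nodes, then \eqref{chem} holds. Summing over $i$ gives $\|\mu_*\|\le C\ep^{-6}$. A node in $B_1\cap J_-$ has $V(x_i)\ge V(a_1)$ and gains the factor $e^{-c/\ep}$ from \eqref{chem}. A node in $B_1\cap J_+$ has $V(x_i)\ge V(x_*+r)>V(a_1)$. Hence $\mu_*(B_1)\le C\ep^{-6}e^{-(V(a_1)+c)/\ep}$, and \eqref{lower} follows from \eqref{lap}.

The last assertion of the theorem follows from $\mu_t(B_j)\to\gamma(B_j)$.
\end{proof}

Part (ii) is a worst-case statement. We do not prove that these states attract other initial laws when $N$ grows with $1/\ep$, and we make no claim when $\ep N\to\tau_c$. For fixed $N$, the most natural initial laws are trapped as well.

\begin{proposition}
Fix $N$ and $j$, and let $\mu_0=\gamma(\,\cdot\,|B_j)$. For small $\ep$, all nodes of $\mu_t^N$ stay within $C_N\sqrt\ep$ of $a_j$ for all $t\ge0$.
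\end{proposition}

\begin{proof}
As in \cite{Ale}, use the variable $\xi=(x-a_j)/\sqrt\ep$. The coefficients of $\LL$ converge locally uniformly to those of $\partial_\xi^2-V''(a_j)\xi\partial_\xi$. For this operator the equations for the moments of orders $1,\dots,2N-1$ are affine and triangular, with negative diagonal. Their equilibrium, a Gaussian moment vector, has a positive definite Hankel matrix. A quadratic Lyapunov function gives a small ellipsoid around it on whose boundary the limiting vector field points strictly inward. The rescaled nodes are bounded on this ellipsoid, so the Gauss-Galerkin field also points inward for small $\ep$. The initial moments tend to the center by Laplace's method.
\end{proof}

\section{Filtering with discrete time observation}\label{s3}

We now observe \eqref{sde} as in \cite[Section 3.1]{Cam}:
\[
 y_n=h(X_{n\Delta})+v_n,\qquad n\ge1 .
\]
The $v_n$ are independent $N(0,R)$ variables, independent of $X$. We add one hypothesis:
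\begin{description}
\item[(H3)] $k=2$ and $V(a_1)=V(a_2)$. The function $h$ is bounded and Lipschitz. The spacing satisfies $\Delta\ge\Delta_0/\lambda$, where $\lambda=C_1(Z_1^{-1}+Z_2^{-1})$ is the Kramers relaxation rate. The data $h$, $R$ and $\Delta_0>0$ do not depend on $\ep$.
\end{description}
Let $\hat\mu_t$ be the conditional law of $X_t$, and $\hat\mu_t^N$ the Gauss-Galerkin filter. Between observations they evolve like $\mu_t$ and $\mu_t^N$. At time $n\Delta$ both are multiplied by $f_n=\exp((hy_n-h^2/2)/R)$ and normalized.

Call a family of initial laws \emph{well prepared} if each has at least $N$ support points and $\limsup_{\ep\to0}\ep\log\|\mu_0\|\le0$. The Gibbs law conditioned on either well is an example. Let $d_{\rm BL}$ be the bounded Lipschitz distance.

\begin{theorem}\label{filt}
Assume {\rm(H1)--(H3)}, and let $N=N(\ep)$ with $\ep\to0$.

\smallskip\noindent
{\rm(i)} If $\liminf\ep N>\tau_c$, then $\sup_{t\ge0}\E\,d_{\rm BL}(\hat\mu_t^N,\hat\mu_t)\to0$ for every well prepared family.

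\smallskip\noindent
{\rm(ii)} If $\limsup\ep N<\tau_c$, then $\liminf\E\,d_{\rm BL}(\hat\mu_\Delta^N,\hat\mu_\Delta)>0$ for some well prepared family.
\end{theorem}

\begin{proof}
Let $\nu$ be the exact filter or, in case (i), either filter. Lemmas \ref{lyap}--\ref{chain} apply to $\nu$ between observations. The functions $f_n$ and $1/f_n$, and the Lipschitz constant of $f_n$, are bounded by $A_n=Ce^{C|v_n|}$.

\emph{Step 1: concentration.} Fix a small $r>0$. Choose $\eta\le\delta_0/10$ such that $S\ge6\eta$ at distance more than $r$ from $\{a_1,a_2\}$. Take $g$ from Lemma \ref{lyap}, and put $M_n=\br{\nu_{n\Delta},g}$. The wells have equal depth, so $u_j\le C\ep^{-1/2}$. Hence, for $0\le s<\Delta$,
\[
 \br{\nu_{n\Delta+s},g}\le e^{-cs}M_n+e^{2\eta/\ep},\qquad
 M_{n+1}\le A_{n+1}^2\bigl(e^{-c\Delta}M_n+e^{2\eta/\ep}\bigr).
\]
Here $M_0\le e^{2\eta/\ep}$, $A_{n+1}$ is independent of $M_n$, and $\Delta\to\infty$. Therefore $\sup_n\E M_n\le e^{3\eta/\ep}$.

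Call $[n\Delta,(n+1)\Delta)$ \emph{good} if $\br{\nu_t,g}\le e^{4\eta/\ep}$ throughout it, for each filter considered. This has probability $1-o(1)$, uniformly in $n$. The first interval is always good. On a good interval $\br{\nu_t,\Psi}\le e^{5\eta/\ep}$. So all but $o(1)$ of the mass lies within $r$ of $\{a_1,a_2\}$. By Lemma \ref{chain}, the mass $m_t=\nu_t(B_1)$ satisfies
\begin{equation}\label{pred}
 m_{n\Delta+s}=T_s(m_{n\Delta})+o(1),\qquad T_s(m)=\bar m+e^{-\lambda s}(m-\bar m).
\end{equation}
Here $\bar m=\gamma(B_1)$ stays away from $0$ and $1$.

\emph{Step 2: contraction.} The map $T=T_\Delta$ sends $[0,1]$ into $[c_0,1-c_0]$, for some $c_0>0$ independent of $\ep$. Put $\varrho=e^{-\lambda\Delta}\le e^{-\Delta_0}$. In the coordinate $\log(m/(1-m))$, the derivative of $T$ is
\[
 \frac{\varrho\,m(1-m)}{T(1-T)}\le
 \frac{\varrho\,m(1-m)}{\varrho\,m(1-m)+(1-\varrho)\bar m(1-\bar m)}\le\kappa<1,
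\]
by the concavity of $m(1-m)$. If $A_n\le A$ and the preceding interval is good, the $n$th observation adds $\log(f_n(a_1)/f_n(a_2))+O_A(r)+o(1)$ to this coordinate.

In case (i), let $D_n$ be the distance between the two filters in this coordinate, just before the $n$th observation. After a good interval, $D_n\le C$. If also $A_n\le A$ and the next interval is good, then
\[
 D_{n+1}\le\kappa D_n+O_A(r)+o(1).
\]
The two filters have the same $z(0)$, so their initial masses differ by $o(1)$, and $D_1=o(1)$. Given $t$, iterate over the last $L$ observations, or over all of them if there are fewer. Using \eqref{pred} on the current interval and the concentration from Step 1, we obtain
\[
 \limsup_{\ep\to0}\ \sup_t\E\,d_{\rm BL}(\hat\mu_t^N,\hat\mu_t)\le C\kappa^{L-1}+O_A(r)+2L\,\mathbb P(A_1>A).
\]
Let $r\to0$, then $A\to\infty$, then $L\to\infty$. This proves (i).

\emph{Step 3: failure.} In case (ii), take $\mu_0=\mu_*$ and $j$ from Theorem \ref{main}\,(ii). This family is well prepared. Choose $A$ with $\mathbb P(A_1\le A)\ge\frac12$. On that event $\hat\mu_\Delta^N(B_j)\le A^2e^{-\delta/\ep}$. By Step 1, the exact filter $\hat\mu_\Delta$ gives mass at least $c_0/(2A^2)$ to $[a_j-r,a_j+r]$. Test against a fixed nonnegative Lipschitz function supported in $B_j$ and equal to $1$ on this interval.
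\end{proof}

\section{Example}\label{s4}

Take $V(x)=\frac14(x^2-1)^2$, that is,
\[
 dX_t=(X_t-X_t^3)\,dt+\sqrt{2\ep}\,dW_t .
\]
By uniqueness, $\sigma_\tau$ is even. The substitution $s=x^2$ turns its variational problem into one with a quadratic field on $[0,\infty)$. On the whole line, the solution of that problem is the semicircle of mass $\tau$, center $1$ and radius $2\sqrt\tau$. It lies in $[0,\infty)$ when $\tau\le\frac14$. For these $\tau$,
\[
 \sigma_\tau(dx)=\frac{|x|}{2\pi}\sqrt{4\tau-(x^2-1)^2}\;dx
 \quad\text{on}\quad\Sigma_\tau=\{|x^2-1|\le2\sqrt\tau\}.
\]
The two intervals of $\Sigma_\tau$ merge at $\tau=\frac14$. This is the well-known transition of the quartic random matrix model \cite{BI}. Therefore
\[
 \tau_c=\tfrac14=V(0),\qquad \lambda\sim\frac{\sqrt2}\pi\,e^{-1/(4\ep)} .
\]
The critical number of points is $1/(4\ep)\sim\log(1/\lambda)$.

Fix $\vartheta\in(0,1)$. With at least $(1+\vartheta)/(4\ep)$ points and a well prepared initial law, the method follows the exchange of mass between the wells for all time, with exponentially small error. With at most $(1-\vartheta)/(4\ep)$ points, it has a stationary state that gives one well an exponentially small probability, although the true value is $\frac12$. If $\ep N\to\tau\in(0,\frac14)$, we may take $x_*=0$ and $t_0=\tau/2$ in the proof of Theorem \ref{main}\,(ii). Its third step then gives at least $c/\ep$ distinct stationary states, whereas the diffusion has only one.

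\begin{thebibliography}{99}\small
\bibitem{Ale} A. Alecio. Stationary properties of the Gauss-Galerkin QMoM truncation of MV-SDEs. arXiv:2501.00605.
\bibitem{Bal} G. Bal, S. Ma, S. Zhang, Z. Zhang. Convergence analysis of a recursive polynomial chaos moment closure for stochastic differential equations on the torus. arXiv:2612.30245.
\bibitem{BKS} D. Barkley, I. G. Kevrekidis, A. M. Stuart. The moment map: nonlinear dynamics of density evolution via a few moments. \emph{SIAM J. Appl. Dyn. Syst.} 5, 2006.
\bibitem{BI} P. Bleher, A. Its. Double scaling limit in the random matrix model: the Riemann-Hilbert approach. \emph{Comm. Pure Appl. Math.} 56, 2003.
\bibitem{BEGK} A. Bovier, M. Eckhoff, V. Gayrard, M. Klein. Metastability in reversible diffusion processes I. \emph{J. Eur. Math. Soc.} 6, 2004.
\bibitem{BR} V. S. Buyarov, E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.} 190, 1999.
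\bibitem{Cam} F. Campillo. The Gauss-Galerkin approximation method in nonlinear filtering. arXiv:2303.15448. French original: \emph{RAIRO M2AN} 20(2):203--223, 1986.
\bibitem{Daw} D. A. Dawson. Galerkin approximation of nonlinear Markov processes. In \emph{Statistics and Related Topics}, North-Holland, 1981.
\bibitem{DKM} P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin. New results on the equilibrium measure for logarithmic potentials in the presence of an external field. \emph{J. Approx. Theory} 95, 1998.
\bibitem{ET} L. C. Evans, P. R. Tabrizian. Asymptotics for scaled Kramers-Smoluchowski equations. \emph{SIAM J. Math. Anal.} 48, 2016.
\bibitem{Fan} G. Fantuzzi, D. Goluskin, D. Huang, S. I. Chernyshenko. Bounds for deterministic and stochastic dynamical systems using sum-of-squares optimization. \emph{SIAM J. Appl. Dyn. Syst.} 15, 2016.
\bibitem{Haj} A. Hajjafar. Simplified dynamical system for the Gauss-Galerkin method. \emph{Stochastic Models} 3(2):275--291, 1987.
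\bibitem{Kun} J. Kuntz, M. Ottobre, G.-B. Stan, M. Barahona. Bounding stationary averages of polynomial diffusions via semidefinite programming. \emph{SIAM J. Sci. Comput.} 38, 2016.
\bibitem{McG} R. McGraw. Description of aerosol dynamics by the quadrature method of moments. \emph{Aerosol Sci. Technol.} 27, 1997.
\bibitem{ST} E. B. Saff, V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{Sze} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{ZS} Z. Zhao, J. Sarmavuori. Stochastic filtering with moment representation. arXiv:2303.13895.
\end{thebibliography}

\end{document}
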